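# WEAK MOSCO LIMITS OF MAXIMAL MONOTONE OPERATORS AND THE SCOPE OF A REGULARIZATION METHOD WITH WEAKLY CONVERGENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alber, Butnariu and Kassay proved that the regularization $x^k=(A^k+\alpha_kJ^\mu)^{-1}f^k$ of a maximal monotone inclusion $f\in Ax$ tolerates weakly convergent data $f^k$ when, among other conditions, the weak upper limit of the graphs of the $A^k$ lies in the graph of $A$. We determine which operators can be treated in this way. In every reflexive Banach space, a weak upper limit of maximal monotone graphs which is nonempty and monotone is maximal monotone and weakly sequentially closed. For a maximal monotone operator with such a graph, we prove that the inclusion is well-posed at every interior point of the range. Coercive ill-posed problems are therefore excluded, whatever the approximations. We also find exactly how coercive such an operator can be without having compact resolvent. Order $r>1$ is possible if and only if the space contains a weakly null sequence, bounded away from zero, whose sums of $m$ distinct terms are $O(m^{2/r})$. For subdifferentials the bound is $O(m^{1/r})$. In infinite dimensional Hilbert spaces the critical orders are $4$ and $2$.

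**Key words:** Maximal monotone inclusion, Mosco upper limit, weakly closed graph, regularization method, well-posedness, coercivity.

**2020 Mathematics Subject Classification:** Primary: 47H05, 47J06; Secondary: 46B20, 47H14, 90C25.

## 1. INTRODUCTION

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $A:X\to 2^{X^*}$ is maximal monotone. We are concerned with the inclusion

$$f\in Ax, \tag{1}$$

when only maximal monotone approximations $A^k$ of $A$ and approximations $f^k$ of $f$ are available. If the norm is smooth and strictly convex, the Browder–Tikhonov method produces the vectors

$$x^k=(A^k+\alpha_kJ^\mu)^{-1}f^k, \tag{2}$$

where $J^\mu$ is the duality mapping of a gauge $\mu$ and the numbers $\alpha_k>0$ tend to zero.

Alber, Butnariu and Kassay [1] showed that the Hausdorff type assumptions under which (2) had been studied (see [2]) can be replaced by assumptions of Mosco type. Their two main theorems even allow $f^k$ to converge to $f$ only weakly. They require that

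$$W:=w\text{-}\overline{\lim}\,\mathrm{Graph}(A^k)\subseteq \mathrm{Graph}(A). \tag{3}$$

Here $W$ consists of the weak limits of all sequences $z^j\in\mathrm{Graph}(A^{k_j})$ with $k_1<k_2<\cdots$. They also require that

$$\sup_k\ \alpha_k^{-1}\,\mathrm{dist}(f^k,A^k\tilde x^k)<\infty \tag{4}$$

for some bounded sequence $\{\tilde x^k\}$, which makes $W$ nonempty. Then $\{x^k\}$ is bounded and its weak accumulation points solve (1) [1, Theorem 2.2]. With a stronger form of (4), in a Kadec–Klee space, it converges strongly to the solution of minimal norm [1, Theorem 2.4].

These hypotheses are presented in [1] as conditions on the approximations alone. The authors remark that (3) is hard to check in optimization, and for their applications they use a weaker inclusion together with strongly convergent $f^k$. This leaves two questions. Can (3) be relaxed while weakly convergent data are kept? And can a good choice of the $A^k$, for instance smooth or finite dimensional operators, secure (3) for an arbitrary $A$?

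The purpose of this paper is to answer both questions in the negative and to measure the obstruction. Call an operator *weakly closed* if its graph is weakly sequentially closed in $X\times X^*$. In Section 2 we prove that, if $W$ is nonempty and monotone, then it is maximal monotone and weakly closed (Theorem 2.3). Thus, when $W\neq\emptyset$, the inclusion (3) is an equality and restricts $A$ itself. Moreover, (3) is necessary if the weak accumulation points of (2) are to solve (1) for all $f$ and all weakly convergent data (Corollary 2.4).

Section 3 shows that the restriction is severe. We call (1) *well-posed* if, whenever $f^n\in Ax^n$ and $f^n\to f$ strongly, the sequence $\{x^n\}$ has a strongly convergent subsequence. Theorem 3.3 states that, for weakly closed $A$, problem (1) is well-posed at every interior point of the range of $A$. Hence the two main theorems of [1] apply to no ill-posed problem whose operator is coercive. It also follows that a weakly sequentially continuous monotone mapping from $X$ to $X^*$ is norm continuous.

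In Section 4 we show that sufficiently strong coercivity forces even compactness of the resolvent. For $r>1$, call $A$ *$r$-coercive* if there are $a,b>0$ such that

$$\langle y,x\rangle\ge a\|x\|^r-b\qquad\text{whenever } y\in Ax. \tag{5}$$

Say that $X$ has *property $(P_\sigma)$* if it contains a weakly null sequence $\{w^i\}$ such that, for some constant $C$,

$$\inf_i\|w^i\|>0\quad\text{and}\quad\Big\|\sum_{i\in I}w^i\Big\|\le C|I|^\sigma\ \text{ for all finite } I\subset\mathbb N. \tag{6}$$

By Theorem 4.1, a weakly closed $r$-coercive maximal monotone operator with noncompact resolvent exists exactly when $X$ has $(P_{2/r})$. A subdifferential of this kind exists exactly when $X$ has $(P_{1/r})$. Section 5 applies these results to the optimization problems of [1, Section 3]. For a bounded feasible set, condition (3) can be met with $W\ne\emptyset$ if and only if that set is compact.

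These restrictions do not affect the results of [1] which assume strong convergence of $f^k$. Also, the necessity of (3) refers to all right-hand sides together. For a single $f$ it fails, as one sees by taking $f=0$ and letting $A^k=A$ be the normal cone operator of the unit ball of $\ell^2$.

Limits of maximal monotone operators have mostly been studied in the strong topology. García and Lassonde [9] proved that strong lower limits are representable by convex functions; see [6] for nonreflexive spaces and [10] for conditions ensuring maximality. A strong graphical limit need not be maximal [17], in contrast with Theorem 2.3. In Hilbert spaces that theorem follows easily from Minty's parametrization, because the duality mapping is linear. In general the duality mapping is not weakly continuous, already in $L^p[0,1]$ for $p\neq2$ [12]. Lemma 2.2 removes this difficulty.

That maximal monotone graphs need not be weakly closed is classical, the projection onto a Hilbert ball being the standard example (see [18], [4]). For a weakly continuous duality mapping, Gossez and Lami Dozo [11] showed that the potential is asymptotically additive along weakly null sequences. This idea is behind our estimate for subdifferentials. General monotone operators have no potential, and Lemma 3.1(i) takes its place. Theorem 3.3 should be compared with Kenderov's theorem (see [13, Chapter 2]), which needs no weak closedness but gives norm continuity only on a dense $G_\delta$ set. Our proofs borrow the ordinal derivation of Szlenk [16] and the Ramsey argument of Brunel and Sucheston [5].

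## 2. WEAK UPPER LIMITS OF MAXIMAL MONOTONE OPERATORS

**2.1** The properties of operators considered below do not change under equivalent renorming, and every reflexive space has a smooth and strictly convex equivalent norm [8]. We therefore assume that $X$ has such a norm. The normalized duality mapping $J:X\to X^*$ is then a bijection.

We identify operators with their graphs in $Z=X\times X^*$ and denote weak convergence by $\rightharpoonup$. Put

$$\|(x,y)\|=\max\{\|x\|,\|y\|\},\qquad c(x,y)=\langle y,x\rangle .$$

A set is monotone when $c(z-z')\ge0$ for any two of its points. For $p,q\in Z$ we have

$$|c(p+q)-c(q)|\le\|p\|^2+2\|p\|\|q\|, \tag{7}$$

$$c(p+q^k)=c(p)+c(q^k)+o(1)\qquad\text{if } q^k\rightharpoonup0. \tag{8}$$

Let $M$ be maximal monotone. By Rockafellar's surjectivity theorem [15], for all $z\in Z$ and $\kappa>0$ there is $d\in X$ such that

$$z+(d,-\kappa Jd)\in M. \tag{9}$$

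We use two further standard facts.

**(BR)** *Let $\varepsilon,t>0$. If $c(z-z')\ge-\varepsilon$ for all $z'\in M$, then $z+(u,v)\in M$ for some $u,v$ with $\|u\|\le t$ and $\|v\|\le\varepsilon/t$.*

This is the Brøndsted–Rockafellar property (see [7]). It follows from (9) with $\kappa=\varepsilon/t^2$, since then $\kappa\|d\|^2\le\varepsilon$.

**(D)** *Let $N_j\subseteq\mathbb N$ be infinite sets, and let the points $z^{j,k}$, $j\in\mathbb N$, $k\in N_j$, form a bounded set. Suppose that $z^j$ is a weak cluster point of $\{z^{j,k}\}_{k\in N_j}$ and that $z^j\rightharpoonup z$. Then $z^{j,k_j}\rightharpoonup z$ for some increasing sequence $k_j\in N_j$.*

Indeed, all these points lie in a separable reflexive subspace, whose bounded sets are weakly metrizable. For the same reason, a weak cluster point of a bounded sequence is the weak limit of a subsequence.

**2.2** The next result solves (9) approximately for a sequence of operators, while also controlling the weak limit of the solutions.

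**Lemma.** *Let $M^k$, $k\in\mathbb N$, be maximal monotone. Suppose that there is a bounded sequence $z_0^k\in M^k$ and that $c\ge0$ on $w\text{-}\overline{\lim}\,M^k$. Then, for each $\kappa>0$, there are points $q^k=(u^k,v^k)\in M^k$, defined along a subsequence, such that $q^k\rightharpoonup0$ and*

$$\limsup_k\Big[c(q^k)+\max\Big\{\kappa\|u^k\|^2,\frac{\|v^k\|^2}{4\kappa}\Big\}\Big]\le0. \tag{10}$$

**Proof.** Dividing the values of $M^k$ by $\kappa$, we may assume that $\kappa=1$. Let $P=\sup_k\|z_0^k\|$. Monotonicity and (7) give

$$c(q)\ge-P^2-2P\|q\|,\qquad q\in M^k. \tag{11}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Limits of vectors along $\mathcal U$ are taken in the weak topology.

*Step 1: a monotone operator on $Z$.* For $\zeta=(\xi,\eta)\in Z$, use (9) to choose $d^k=d^k(\zeta)$ with

$$z^k(\zeta):=\zeta+(d^k,-Jd^k)\in M^k.$$

With $p=\zeta-z_0^k$, monotonicity and (7) give $\|d^k\|^2\le\|p\|^2+2\|p\|\|d^k\|$. Hence $\|d^k\|\le3(\|\zeta\|+P)$, and we can define

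$$T\zeta=\lim_{\mathcal U}\,(\eta-Jd^k,\ d^k)\in X^*\times X=Z^*.$$

Let $\Delta$ denote the difference between the values at two points $\zeta,\zeta'$. Then

$$\langle\Delta\eta-\Delta Jd^k,\Delta\xi\rangle+\langle\Delta\eta,\Delta d^k\rangle=c(\Delta z^k)+\langle\Delta Jd^k,\Delta d^k\rangle. \tag{12}$$

Both terms on the right are nonnegative. Passing to the limit on the left shows that $T$ is monotone. Let $\widehat T$ be a maximal monotone extension of $T$.

*Step 2: realizing the values of $\widehat T$.* Put

$$g(u,v)=\tfrac12\|u\|^2+\tfrac12\|v\|^2+\langle v,u\rangle\ \ge\ \tfrac12(\|u\|-\|v\|)^2.$$

This function is Lipschitz on bounded sets and vanishes at every point $(d,-Jd)$.

Let $(v,d)\in\widehat T\zeta$ and $0<\delta\le1$. In this step $C$ denotes constants independent of $k$ and $\delta$. We claim that there are $q^k\in M^k$, $k\in\mathbb N$, with

$$\|q^k\|\le C,\qquad g(q^k-\zeta)\le C\sqrt\delta,\qquad\big\|\lim_{\mathcal U}q^k-(\xi+d,v)\big\|\le C\sqrt\delta. \tag{13}$$

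For every unit vector $h\in Z$ we have $\langle T(\zeta+\delta h)-(v,d),h\rangle\ge0$. By separation, $(v,d)$ lies in the closed convex hull of $\{T\zeta':\|\zeta'-\zeta\|\le\delta\}$. Choose a finite convex combination $\sum_i\lambda_iT\zeta_i$, with $\|\zeta_i-\zeta\|\le\delta$, whose components are within $\delta$ of $v$ and $d$.

Write $z_i^k=z^k(\zeta_i)$ and $\bar z^k=\sum_i\lambda_iz_i^k$. Then $\|\bar z^k\|\le C$, and $\lim_{\mathcal U}\bar z^k$ is within $2\delta$ of $(\xi+d,v)$. By (12), $0\le c(z_i^k-z_j^k)\le C\delta$. Since $c$ is a quadratic form, every $z\in Z$ satisfies

$$c(\bar z^k-z)=\sum_i\lambda_ic(z_i^k-z)-\tfrac12\sum_{i,j}\lambda_i\lambda_jc(z_i^k-z_j^k). \tag{14}$$

Taking $z=\zeta$, and using convexity of the squared norms and $g(z_i^k-\zeta_i)=0$, we get

$$g(\bar z^k-\zeta)\le\sum_i\lambda_ig(z_i^k-\zeta)\le C\delta .$$

Taking $z\in M^k$ in (14), we get $c(\bar z^k-z)\ge-C\delta$. By (BR), some $q^k\in M^k$ is within $\sqrt{C\delta}$ of $\bar z^k$. This proves (13).

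*Step 3: the choice of $\zeta$.* Fix $0<\varepsilon\le1$. The mapping $(\xi,\eta)\mapsto(J\xi,\varepsilon J^{-1}\eta)$ is the normalized duality mapping of $Z$ for the norm $(\|\xi\|^2+\varepsilon\|\eta\|^2)^{1/2}$. The surjectivity theorem therefore gives $\zeta=(\xi,\eta)$ with

$$(-J\xi,-\varepsilon J^{-1}\eta)\in\widehat T\zeta .$$

Let $q^k=(u^k,v^k)$ be given by (13). Put $\bar q=(\bar u,\bar v)=\lim_{\mathcal U}q^k$ and $\rho=\lim_{\mathcal U}\|u^k-\xi\|$. As $\delta\to0$ with $\varepsilon$ and $\zeta$ fixed, (13) yields

$$\lim_{\mathcal U}\|v^k-\eta\|=\rho+o(1),\qquad\lim_{\mathcal U}c(q^k-\zeta)=-\rho^2+o(1).$$

We also have

$$\|\eta\|\le\|\bar v\|+\lim_{\mathcal U}\|v^k-\eta\|,\qquad c(q^k)=c(q^k-\zeta)+\langle v^k,\xi\rangle+\langle\eta,u^k-\xi\rangle .$$

Hence we can fix $\delta$ so small that

$$\|\bar q-(\xi-\varepsilon J^{-1}\eta,-J\xi)\|\le\varepsilon,\qquad\|\eta\|\le\|\xi\|+\rho+\varepsilon, \tag{15}$$

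$$\lim_{\mathcal U}\|u^k\|\le\|\xi\|+\rho,\qquad\lim_{\mathcal U}\|v^k\|\le\|\xi\|+2\rho+\varepsilon, \tag{16}$$

$$\lim_{\mathcal U}c(q^k)\le-\rho^2-\|\xi\|^2+\varepsilon. \tag{17}$$

From (11), (16) and (17) we obtain

$$\rho^2+\|\xi\|^2\le1+P^2+2P(\|\xi\|+2\rho+1).$$

Thus $\rho$, $\|\xi\|$, $\|\eta\|$ and $\lim_{\mathcal U}\|q^k\|$ are bounded independently of $\varepsilon$.

The point $\bar q$ belongs to $w\text{-}\overline{\lim}\,M^k$, so (15) gives $0\le c(\bar q)=-\|\xi\|^2+O(\varepsilon)$. Consequently $\xi\to0$ and $\bar q\to0$ strongly as $\varepsilon\to0$. By (16) and (17), the $\mathcal U$-limit of the bracket in (10) is at most $O(\sqrt\varepsilon)$.

Finally, take $\varepsilon=1/j$. Let $N_j\in\mathcal U$ consist of those $k$ for which $\|q^k\|$ and this bracket exceed their $\mathcal U$-limits by at most $1/j$. An application of (D) completes the proof. $\square$

**2.3** We can now describe the weak upper limits allowed by (3).

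**Theorem.** *Let $A^k$, $k\in\mathbb N$, be maximal monotone. If $W=w\text{-}\overline{\lim}\,A^k$ is nonempty and monotone, then $W$ is maximal monotone and weakly closed.*

**Proof.** Since $W\neq\emptyset$, there are an infinite set $N_0$ and a bounded sequence $z_0^k\in A^k$, $k\in N_0$. Let $z\in Z$ satisfy $c(z'-z)\ge0$ for all $z'\in W$. Lemma 2.2, with $\kappa=1$, applies to the translated graphs $A^k-z$, $k\in N_0$. Along a subsequence it gives

$$z+q^k\in A^k,\qquad q^k\rightharpoonup0,\qquad c(q^k)\le-\tfrac14\|q^k\|^2+o(1).$$

Hence $z\in W$, which proves maximality.

Put $P=\|z\|+\sup_k\|z_0^k\|$. By monotonicity and (7),

$$0\le c(z-z_0^k+q^k)\le-\tfrac14\|q^k\|^2+P^2+2P\|q^k\|+o(1),$$

so $\limsup_k\|q^k\|\le9P$. Thus the points of any bounded subset of $W$ are weak limits of points of the $A^k$ taken from one fixed ball. By (D), the limit of a weakly convergent sequence in $W$ belongs to $W$. $\square$

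**2.4** Fix the gauge $\mu$, the operators $A^k$ and the positive null sequence $\{\alpha_k\}$. Call the scheme (2) *weakly stable* if, for every $f\in X^*$ and every sequence $f^k\rightharpoonup f$, the limit of each weakly convergent subsequence of $\{x^k\}$ solves (1). When $W=\emptyset$ there are no such subsequences, so we exclude this case.

**Corollary.** *Suppose that $W\ne\emptyset$. Then the following are equivalent:*

*(i) The scheme (2) is weakly stable;*

*(ii) Condition (3) holds;*

*(iii) $W=A$ and $A$ is weakly closed.*

**Proof.** Statements (ii) and (iii) are equivalent by Theorem 2.3. The implication (ii)$\Rightarrow$(i) is the argument of [1]. The points $(x^k,f^k-\alpha_kJ^\mu x^k)$ belong to $A^k$, and $\alpha_kJ^\mu x^k\to0$ along any subsequence on which $x^k$ is bounded.

Assume (i), and let $(\tilde x^k,h^k)\in A^k$ converge weakly to $(x,f)$ along an infinite set $N$. Put $f^k=h^k+\alpha_kJ^\mu\tilde x^k$ for $k\in N$, and $f^k=f$ otherwise. Then $f^k\rightharpoonup f$, and $x^k=\tilde x^k$ for $k\in N$. Hence $f\in Ax$. $\square$

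The data used in the last argument satisfy (4) along $N$. In the opposite direction, if $A$ is weakly closed and (1) is solvable, then the exact data $A^k=A$, $f^k=f$ meet all the requirements on data in [1, Theorems 2.2(iii) and 2.4]. So, in the setting of [1], *those requirements can be fulfilled if and only if $A$ is weakly closed and (1) is solvable.*

## 3. WELL-POSEDNESS OF INCLUSIONS WITH WEAKLY CLOSED OPERATORS

**3.1** In a weakly closed graph, an oscillation around one point can be carried to any other point. The errors made in the two variables can be traded against each other.

**Lemma.** *Let $A$ be maximal monotone and weakly closed. Let $z=(x,y)\in A$ and $\theta,E>0$.*

*(i) Suppose that $z'\in A$, $c(z-z')\le E$, $p^k\rightharpoonup0$ and $z'+p^k\in A$. Then, along a subsequence, there are $q^k=(u^k,v^k)\rightharpoonup0$ such that*

$$z+p^k+q^k\in A,\qquad\|u^k\|\le\theta,\qquad\|v^k\|\le3E/\theta .$$

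*(ii) Suppose that $A=\partial F$ with $F\ge0$ proper, convex and lower semicontinuous. Let $c(z)<E$, $a^k\rightharpoonup0$ and $F(a^k)\le H$. Then, along a subsequence, there are $u^k\rightharpoonup0$ such that*

$$\|u^k\|\le\theta,\qquad F(x+a^k+u^k)\le H+E .$$

**Proof.** In case (ii), put $p^k=(a^k,0)$. In both cases the graphs $M^k=A-z-p^k$ contain the bounded sequence $-p^k$. Since $A$ is weakly closed, their weak upper limit lies in $A-z$, where $c\ge0$. For any $\kappa>0$, Lemma 2.2 gives $q^k\rightharpoonup0$ satisfying (10) and $z+p^k+q^k\in A$.

In case (i), compare this point with $z'+p^k$. By monotonicity and (8),

$$0\le c(z-z'+q^k)\le E+c(q^k)+o(1).$$

For $\kappa=2E/\theta^2$, inequality (10) gives $\|u^k\|^2\le\theta^2/2+o(1)$ and $\|v^k\|^2\le8E^2/\theta^2+o(1)$. It remains to discard finitely many terms.

In case (ii), the subgradient inequality, (8) and (10) give

$$F(x+a^k+u^k)\le F(a^k)+c(z+q^k)\le H+E-\kappa\|u^k\|^2$$

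for large $k$. Take $\kappa=(H+E)/\theta^2$ and use $F\ge0$. $\square$

**3.2** We need two classical properties of a nonempty bounded set in a reflexive space (see [8], [13]). Each point of its weak closure is the weak limit of a sequence from the set. Also, by dentability, it has nonempty relatively weakly open subsets of arbitrarily small diameter.

Let $\mathbb B$ be the closed unit ball of $X$. For a weakly compact $K\subset X$ and $\varepsilon>0$, let $D_\varepsilon K$ be the weak closure of the set

$$\{x:\ x^n\rightharpoonup x\text{ for some }x^n\in K\text{ with }\|x^n-x\|\ge\varepsilon\}. \tag{18}$$

Define $D_\varepsilon^\beta K$ for ordinals $\beta$ by iteration, starting from $D^0_\varepsilon K=K$ and taking intersections at limit ordinals. This is a variant of the derivation in [16].

**Lemma.** *Let $K,L\subset X$ be weakly compact and let $\varepsilon,\theta>0$.*

*(a) $D_\varepsilon^\beta K=\emptyset$ for some $\beta$.*

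*(b) If $V$ is weakly open and $V\cap K\subseteq L$, then $V\cap D_\varepsilon^\beta K\subseteq D_\varepsilon^\beta L$ for all $\beta$.*

*(c) If $x+K\subseteq L+\theta\mathbb B$, then $x+D_{\varepsilon+2\theta}^\beta K\subseteq D_\varepsilon^\beta L+\theta\mathbb B$ for all $\beta$.*

**Proof.** A relatively weakly open subset of $K$ of diameter less than $\varepsilon$ misses $D_\varepsilon K$. So the iterates decrease strictly until they are empty, which proves (a).

For (b), a sequence converging weakly to a point of $V$ eventually lies in $V$. Hence the part of the set (18) lying in $V$ is contained in $D_\varepsilon L$. Since $V$ is open, the same is true of $V\cap D_\varepsilon K$. Transfinite induction gives (b).

For (c), we may assume that $x=0$. Let $a^n\in K$, $a^n\rightharpoonup a$ and $\|a^n-a\|\ge\varepsilon+2\theta$. Write $a^n=l^n+b^n$ with $l^n\in L$ and $\|b^n\|\le\theta$. Along a subsequence, $l^n\rightharpoonup l$. Then $\|a-l\|\le\theta$ and $\|l^n-l\|\ge\varepsilon$. Thus $a$ lies in the weakly compact set $D_\varepsilon L+\theta\mathbb B$, which gives the successor step. At a limit ordinal $\beta$, the weakly compact sets $(a+\theta\mathbb B)\cap D_\varepsilon^{\beta'}L$, $\beta'<\beta$, are nested. If all of them are nonempty, so is their intersection. $\square$

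**3.3** If (1) is ill-posed at an interior point of the range, the graph contains an oscillation along which $c$ tends to zero. By Lemma 3.1, each of its terms carries an almost exact copy of the oscillations around its limit. The derivation shows that a bounded set cannot have this structure.

**Theorem.** *If $A$ is maximal monotone and weakly closed, then (1) is well-posed for every $f$ in the interior of the range of $A$.*

**Proof.** The operator $A^{-1}$ is bounded on a neighborhood of $f$, as is every monotone operator at an interior point of its domain [14]. Suppose that (1) is not well-posed. After passing to a subsequence and translating the graph, we have $f=0$, $(0,0)\in A$, and points $(x^n,f^n)\in A$ with

$$\|f^n\|\to0,\qquad x^n\rightharpoonup0,\qquad\|x^n\|\to\ell>0 .$$

Put $R=\sup_n\|x^n\|$ and

$$K_\gamma=\{x:\ \|y\|\le\gamma\text{ for some }y\in Ax\}.$$

For $0<\gamma\le\gamma_1$, with $\gamma_1$ small, these sets are bounded and weakly sequentially closed. Hence they are weakly compact, and they contain $0$.

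By Lemma 3.2(a), for each $\gamma\in(0,\gamma_1]$ and $\varepsilon\in(0,\ell)$ there is a largest ordinal $\beta(\gamma,\varepsilon)$ such that $0\in D_\varepsilon^{\beta(\gamma,\varepsilon)}K_\gamma$. Let $\beta=\beta(\gamma_0,\varepsilon_0)$ be the smallest of these ordinals, and put $L=D_{\varepsilon_0}^\beta K_{\gamma_0}$. Then

$$0\in D_\varepsilon^\beta K_\gamma\ \text{ for all such }\gamma,\varepsilon,\qquad\text{but}\qquad0\notin D_{\varepsilon_0}L. \tag{19}$$

We show that $\mathrm{dist}(x^n,L)\to0$.

Fix $\theta>0$ with $\varepsilon_0+2\theta<\ell$, and then $\gamma>0$ with $3\gamma+6\gamma R/\theta\le\gamma_0$. Fix any $n$ such that $\|f^n\|\le\gamma$. We claim that $0$ is not in the weak closure of

$$G=\{a\in K_\gamma:\ x^n+a\notin K_{\gamma_0}+\theta\mathbb B\}.$$

Otherwise there are $a^k\in G$ and $b^k\in Aa^k$ with $\|b^k\|\le\gamma$, $a^k\rightharpoonup0$ and $b^k\rightharpoonup b$. Weak closedness gives $z'=(0,b)\in A$. Apply Lemma 3.1(i) with

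$$z=(x^n,f^n),\qquad p^k=(a^k,b^k-b),\qquad E=2\gamma R .$$

It produces points $(x^n+a^k+u^k,\ f^n+b^k-b+v^k)\in A$ with $\|u^k\|\le\theta$. Their second components have norm at most $3\gamma+6\gamma R/\theta\le\gamma_0$. This contradicts $a^k\in G$ and proves the claim.

Hence some weakly closed weak neighborhood $U$ of $0$ satisfies

$$x^n+(K_\gamma\cap U)\subseteq K_{\gamma_0}+\theta\mathbb B .$$

By (19) and Lemma 3.2(b), we have $0\in D_{\varepsilon_0+2\theta}^\beta(K_\gamma\cap U)$. Lemma 3.2(c) now gives $x^n\in L+\theta\mathbb B$.

This holds for all large $n$, and $\theta$ is arbitrarily small. So there are $l^n\in L$ with $\|l^n-x^n\|\to0$. Then $l^n\rightharpoonup0$ and $\|l^n\|\to\ell>\varepsilon_0$. Thus $0\in D_{\varepsilon_0}L$, contrary to (19). $\square$

The interior cannot be replaced by the whole range. An injective compact positive linear operator on $\ell^2$ is weakly closed, and (1) is ill-posed at every point of its range.

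**3.4** Coercive maximal monotone operators are surjective [15]. By Corollary 2.4 and Theorem 3.3, a single ill-posed right-hand side for such an operator rules out every weakly stable scheme (2) with $W\neq\emptyset$. When solutions are unique, the obstruction extends to arbitrary methods.

**Corollary.** *(i) Every weakly sequentially continuous monotone mapping $Q:X\to X^*$ is norm continuous.*

*(ii) Let $A$ be maximal monotone, with $A^{-1}$ single valued, everywhere defined and not norm continuous. Then no mappings $R_k:X^*\to X$ satisfy $R_kf^k\rightharpoonup A^{-1}f$ for all $f$ and all sequences $f^k\rightharpoonup f$.*

**Proof.** (i) The mapping $Q$ is hemicontinuous, hence maximal monotone. Its inverse is a weakly closed surjective operator on $X^*$. If $x^n\to x$ strongly, Theorem 3.3 shows that every subsequence of $\{Qx^n\}$ has a strongly convergent subsequence. The limit must be $Qx$.

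(ii) Suppose that such mappings exist. Let $h^n\rightharpoonup f$ and $\phi\in X^*$. Applying the assumption to constant sequences, choose $k_1<k_2<\cdots$ with $|\langle\phi,R_{k_n}h^n-A^{-1}h^n\rangle|\le1/n$. Put $f^{k_n}=h^n$, and $f^k=f$ for the other indices. Then $f^k\rightharpoonup f$, so $\langle\phi,A^{-1}h^n\rangle\to\langle\phi,A^{-1}f\rangle$. Thus $A^{-1}$ is weakly sequentially continuous, which contradicts (i) for the space $X^*$. $\square$

Part (ii) applies, for example, to $A=L^*L+N_{\mathbb B}$ on $\ell^2$, where $L$ is compact, linear and injective and $N_{\mathbb B}$ is the normal cone operator of the unit ball. This is the operator of a least squares problem with a norm constraint.

## 4. THE CRITICAL ORDER OF COERCIVITY

**4.1** We say that $A$ has *compact resolvent* if $(A+J)^{-1}$ maps bounded sets to relatively compact sets. Equivalently, the first components of every bounded sequence in $A$ have a strongly convergent subsequence.

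**Theorem.** *Let $X$ be reflexive and let $r>1$.*

*(i) There is a weakly closed, $r$-coercive, maximal monotone operator on $X$ with noncompact resolvent if and only if $X$ has $(P_{2/r})$.*

*(ii) There is such an operator of the form $\partial F$, with $F$ proper, convex and lower semicontinuous, if and only if $X$ has $(P_{1/r})$.*

*(iii) Every weakly closed maximal monotone operator with bounded domain has compact resolvent.*

**Proof.** The operators required in (i) and (ii) are constructed in Subsection 4.2. Here we prove the other assertions.

Let $A$ be weakly closed and maximal monotone, with noncompact resolvent. After translating the graph, we have $0\in A$ and points $p^n=(w^n,y^n)\in A$ such that

$$p^n\rightharpoonup0,\qquad\|w^n\|\ge\ell>0,\qquad\|p^n\|<R .$$

Apply Lemma 3.1(i) with $z'=0$, $\theta=\ell/2$ and an arbitrary $z=(x,y)\in A$. It shows that $x$ is the weak limit of points of $\mathrm{Dom}\,A$ at distance at least $\ell/2$ from $x$. So every nonempty relatively weakly open subset of $\mathrm{Dom}\,A$ has diameter at least $\ell/2$. By dentability, the domain is unbounded. This proves (iii).

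Suppose now that the original operator is $r$-coercive. Then (5) implies an estimate which survives translation:

$$\|x\|^{r-1}\le C(1+\|y\|),\qquad(x,y)\in A. \tag{20}$$

By Ramsey's theorem and diagonalization, as in [5], we may assume that the limits

$$\lambda_m=\lim_{|I|=m,\ \min I\to\infty}\Big\|\sum_{i\in I}w^i\Big\|\le mR$$

exist for all $m$. In estimating $\lambda_m$ we may suppose that it is positive.

*The general case.* Fix $\theta>0$. We claim that, for each $m$, there are points $s^k\in A$ with $s^k\rightharpoonup0$, and $m$-element sets $I_k$ with $\min I_k\to\infty$, such that

$$s^k=\sum_{i\in I_k}p^i+(u^k,v^k),\qquad\|u^k\|\le m\theta,\qquad\|v^k\|\le3mR^2/\theta. \tag{21}$$

For $m=1$ take $s^k=p^k$. Suppose that the claim holds for $m$. For each $n$, apply Lemma 3.1(i) to the sequence $\{s^k\}$ with $z'=0$, $z=p^n$ and $E=R^2$. We get points $p^n+s^k+q^{n,k}\in A$, for $k$ in an infinite set on which $\min I_k>n$. They are bounded uniformly in $n$ and $k$, and they converge weakly to $p^n$ as $k\to\infty$. By (D), some diagonal sequence of them is weakly null. It satisfies (21) for $m+1$, with the sets $\{n\}\cup I_{k_n}$. This proves the claim.

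Now fix $m$ and take $\theta=\lambda_m/(2m)$. Inserting (21) in (20) and letting $k\to\infty$, we obtain

$$(\lambda_m/2)^{r-1}\le C\big(1+mR+6m^2R^2/\lambda_m\big).$$

Multiplying by $\lambda_m\le mR$ gives $\lambda_m=O(m^{2/r})$.

*The case of a subdifferential.* The translated operator is $\partial F$ for some $F\ge0$ with $F(0)=0$. In particular, $F(w^n)\le c(p^n)<R^2$. The same induction, with Lemma 3.1(ii) in place of Lemma 3.1(i), gives $a^k\rightharpoonup0$ and sets $I_k$ as above such that

$$\Big\|a^k-\sum_{i\in I_k}w^i\Big\|\le m\theta,\qquad F(a^k)\le mR^2 .$$

Take $\theta=\lambda_m/(4m)$. Every $(x,y)\in\partial F$ satisfies $\langle y,x-a^k\rangle\ge F(x)-F(a^k)\ge-mR^2$. So (BR), applied to $(a^k,0)$ with $t=\lambda_m/4$, gives a point $(x,y)\in\partial F$ with

$$\|x\|\ge\lambda_m/2-o(1),\qquad\|y\|\le4mR^2/\lambda_m .$$

By (20), $(\lambda_m/2)^{r-1}\le C(1+4mR^2/\lambda_m)$. Multiplying by $\lambda_m\le mR$ gives $\lambda_m=O(m^{1/r})$.

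It remains to deduce $(P_\sigma)$ from $\lambda_m=O(m^\sigma)$, where $\sigma>0$. Pass to a subsequence so sparse that $\|\sum_{i\in I}w^i\|\le\lambda_{|I|}+1$ whenever $\min I>\log_2|I|$. This imposes only finitely many requirements on each tail. In an arbitrary set $I$ of $m$ positive integers, at most $\log_2m$ elements do not exceed $\log_2m$. Treating these separately, we get

$$\Big\|\sum_{i\in I}w^i\Big\|\le R\log_2m+\max_{j\le m}\lambda_j+1=O(m^\sigma).\qquad\square$$

**4.2** One construction attains both bounds. Let $\tau\in\{0,1\}$ and $r>1$, and let $\{w^i\}$ be a weakly null sequence satisfying (6) with $\sigma=(1+\tau)/r$. By the Bessaga–Pełczyński selection principle [3], we may assume that it is a basic sequence. Put $\pi(t)=\min\{1,\max\{0,t\}\}$. For $y\in X^*$ define successively

$$a_i(y)=\pi\Big(\langle y,w^i\rangle-1-\tau\sum_{j<i}a_j(y)\Big),\qquad Qy=\sum_ia_i(y)w^i. \tag{22}$$

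The last sum is finite because $\langle y,w^i\rangle\to0$.

**Proposition.** *The operator $A=Q^{-1}$ is maximal monotone, weakly closed and $r$-coercive, and its resolvent is not compact. If $\tau=0$, it is a subdifferential.*

**Proof.** Let $b_i=a_i(y)-a_i(y')$. Since $(\pi(t)-\pi(t'))(t-t')\ge(\pi(t)-\pi(t'))^2$, we have

$$\langle y-y',Qy-Qy'\rangle\ge\sum_ib_i^2+\tau\sum_{j<i}b_ib_j\ge\frac\tau2\Big(\sum_ib_i\Big)^2 .$$

Thus $Q$ is monotone.

Write $a_i=a_i(y)$ and $S=\sum_ia_i$. Whenever $a_i>0$, we have $\langle y,w^i\rangle\ge1+a_i+\tau\sum_{j<i}a_j$. Multiplying by $a_i$ and summing gives

$$\langle y,Qy\rangle\ge S+\tau S^2/2 .$$

The finitely supported vector $(a_i)$ has entries in $[0,1]$. It is therefore a convex combination of indicator vectors of sets with at most $\lceil S\rceil$ elements. By (6),

$$\|Qy\|^r\le C^r(1+S)^{1+\tau}\le C^r\big(1+2\langle y,Qy\rangle\big).$$

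Hence $A$ is $r$-coercive. Since $r>1$, the mapping $Q$ is bounded on bounded sets.

If $y^n\rightharpoonup y$, induction on $i$ gives $a_i(y^n)\to a_i(y)$. Every weak accumulation point of the bounded sequence $\{Qy^n\}$ lies in the closed span of $\{w^i\}$ and has coordinates $a_i(y)$. Thus $Qy^n\rightharpoonup Qy$. Consequently $A$ is weakly closed. It is also maximal monotone, since $Q$ is monotone, hemicontinuous and everywhere defined.

The coordinate functionals of $\{w^i\}$ have uniformly bounded extensions $\phi_i\in X^*$. By (22), $Q(2\phi_i)=w^i$, so the resolvent of $A$ is not compact.

Finally, if $\tau=0$, then $Q$ is the gradient of the convex function

$$\Phi(y)=\sum_i\int_0^{\langle y,w^i\rangle}\pi(t-1)\,dt,$$

where the sum is locally finite. Hence $A=\partial\Phi^*$. $\square$

**4.3** In the classical spaces the critical orders are explicit.

**Corollary.** *Let $1<p<\infty$ and $r>1$. A weakly closed $r$-coercive operator with noncompact resolvent exists exactly in the following ranges.*

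| Space | Maximal monotone operators | Subdifferentials |
|---|---|---|
| Infinite dimensional Hilbert space | $r\le4$ | $r\le2$ |
| $\ell^p$ | $r\le2p$ | $r\le p$ |
| $L^p[0,1]$ | $r\le2\max\{p,2\}$ | $r\le\max\{p,2\}$ |

**Proof.** Let $q$ be $2$, $p$ and $\max\{p,2\}$, respectively. Each of these spaces contains an isomorphic copy of $\ell^q$, so it has $(P_{1/q})$.

Conversely, every weakly null sequence bounded away from zero has a subsequence whose sums of $m$ terms have norm at least a positive constant times $m^{1/q}$. In the first two cases, some subsequence is equivalent to the unit vector basis of $\ell^q$. In the third, some subsequence is unconditional and the space has cotype $q$ (see [3]). Thus $(P_\sigma)$ holds exactly for $\sigma\ge1/q$, and Theorem 4.1 applies. $\square$

## 5. CONSEQUENCES FOR CONVEX OPTIMIZATION PROBLEMS

**5.1** As in [1, Section 3], consider the minimization of a lower semicontinuous convex function $F$ over a nonempty closed convex set $\Omega\subseteq\mathrm{Int}(\mathrm{Dom}\,F)$. The associated operator is

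$$A=\partial F+N_\Omega=\partial(F+\iota_\Omega),$$

where $\iota_\Omega$ is the indicator function of $\Omega$. In the next result the approximations need not be subdifferentials.

**Theorem.** *Suppose that (3) holds with $W\ne\emptyset$ for some maximal monotone operators $A^k$.*

*(i) If the level sets of $F$ on $\Omega$ are bounded, then every minimizing sequence has a strongly convergent subsequence.*

*(ii) If $\Omega$ is bounded, then it is compact.*

*(iii) If $x'\in\Omega$, $x'+w^n\in\Omega$ and $w^n\rightharpoonup0$, then there is $t>0$ such that $\mathrm{dist}(x+tw^n,\Omega)\to0$ for every $x\in\Omega$.*

*Conversely, if $\Omega$ is compact, then (3) holds with $A^k=A$.*

**Proof.** By Theorem 2.3, $A$ is weakly closed.

In case (i), convexity gives $F(x)\ge a\|x\|-b$ on $\Omega$ for some $a,b>0$. Hence $F-f$ attains its minimum on $\Omega$ when $\|f\|<a$, and $0$ is interior to the range of $A$. Let $x^n\in\Omega$ satisfy $F(x^n)\le\inf_\Omega F+\varepsilon_n$, where $0<\varepsilon_n\to0$. By (BR), the point $(x^n,0)$ is within $\sqrt{\varepsilon_n}$ of the graph of $A$. Theorem 3.3 gives the conclusion.

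For (ii) and (iii), recall that $\partial F$ is nonempty valued and bounded on some ball around any $x'\in\Omega$ [13]. If $\Omega$ is bounded, then $x'+t(\Omega-x')$ lies in this ball and in $\Omega$ for small $t>0$. This set is relatively compact by Theorem 4.1(iii), which proves (ii).

In case (iii), choose $t\in(0,1]$ so that all the points $x'+tw^n$ lie in this ball, and take $y^n\in\partial F(x'+tw^n)$. Suppose that $x\in\Omega$ and that $\mathrm{dist}(x+tw^n,\Omega)>\theta>0$ along a subsequence. We may assume that $y^n\rightharpoonup y'$ along it. Then Lemma 3.1(i), with $z'=(x',y')$ and any $z=(x,y)\in A$, gives a contradiction.

Finally, on a compact set $\Omega$ weak convergence is strong. A maximal monotone graph is sequentially closed for strong convergence in $X$ and weak convergence in $X^*$. Hence $A$ is weakly closed in this case. $\square$

**5.2** Part (iii) excludes two common unbounded feasible sets, for every objective function allowed in Subsection 5.1.

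The first is the cone of nonnegative functions in $L^p[0,1]$, $1<p<\infty$. Take $x'=1$ and $x=0$, and let $w^n$ be the Rademacher functions. Then $\mathrm{dist}(tw^n,\Omega)=2^{-1/p}t$ for all $n$.

The second is the cone of positive semidefinite operators in the space of symmetric Hilbert–Schmidt operators on $\ell^2$. Take $x=0$, $x'=e_1\otimes e_1$ and

$$w^n=(e_1+e_n)\otimes(e_1+e_n)-x',\qquad n\ge2.$$

Then $w^n\rightharpoonup0$, and each $w^n$ has the eigenvalue $(1-\sqrt5)/2$. Hence $\mathrm{dist}(tw^n,\Omega)\ge t(\sqrt5-1)/2$.

By Corollary 2.4, for neither set is there a choice of approximations with $W\ne\emptyset$, of gauge and of parameters which makes the scheme (2) weakly stable.
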